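\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{restated}{Theorem}

\title{A Short Proof of Complexity Separation Under Data Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $\mu$-strongly convex federated objective $f+g$ whose parts are approximated on the server with similarity constants $\delta_f<\delta_g$. For convex $g$, \citet{bylinkin2026} showed that it can be minimized in $\mathcal{O}(\sqrt{\delta_f/\mu}\log(1/\varepsilon))$ communication rounds with the owners of $f$ and $\tilde{\mathcal{O}}(\sqrt{\delta_g/\mu}\log(1/\varepsilon))$ rounds with the owners of $g$. We prove this theorem, for the same method, by applying one short convergence lemma twice. The proof imports no convergence result and does not need $g$ to be convex. We also show that a different inner solver removes the extra logarithm.
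\end{abstract}

\section{Introduction}
In federated learning, a server trains a model on data held by clients, and the main cost is communication. The server can save rounds by using its own loss as a substitute for the global one. The quality of the substitute is usually measured as follows.

\begin{definition}[Hessian similarity]\label{def:sim}
Two functions $\varphi_1,\varphi$ on $\R^d$ are $\delta$-related if $\|\nabla^2\varphi_1(x)-\nabla^2\varphi(x)\|\le\delta$ at every point $x$.
\end{definition}

The server may represent some kinds of data much better than others. \citet{bylinkin2026} model this by the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big[h(x)=f(x)+g(x)\big],
\end{equation}
where $f$ and $g$ are the average losses of two groups of clients, $M_f$ and $M_g$. The server holds $h_1=f_1+g_1$, whose parts are $\delta_f$-related to $f$ and $\delta_g$-related to $g$, with $\delta_f<\delta_g$. Their main result, Theorem~4, says that each group can be contacted at the accelerated rate set by its own constant.

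Their method has two nested loops, which are analyzed separately. The outer loop is covered by a theorem of \citet{kovalev2022}, and this is where convexity of $g$ is invoked. The inner loop must return a point with a small gradient, so it receives a second Lyapunov analysis with a modified potential. Yet both loops run the same iteration. We therefore ask:
\begin{center}
\textit{Can a single short argument handle both loops and the link between them?}
\end{center}

\section{Related Works}
\subsection{Composite Optimization}
Separate oracle bounds for the terms of a sum go back to gradient sliding \citep{lan2016,lanouyang2016}. \citet{ivanova2022} obtain them by nesting accelerated proximal methods. Proximal steps with a relative error were introduced by \citet{solodov1999} and accelerated by \citet{monteiro2013}. Strongly convex versions appear in \citet{alves2021} and \citet{barre2021}. Our potential is the usual one in this literature, and inequality \eqref{eq:angle} below has the form of the step condition in \citet{nesterov2013}.

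Making the gradient small by repeatedly adding regularizers is an idea of \citet{allenzhu2018}, developed by \citet{foster2019}. \citet{lan2023} freed it of logarithmic losses for smooth objectives. Section~\ref{sec:rr} adapts their argument.

\subsection{Similarity}
Hessian similarity was first exploited by \texttt{DANE} \citep{shamir2014}. For a single constant $\delta$, \citet{arjevani2015} proved a lower bound of order $\sqrt{\delta/\mu}\log(1/\varepsilon)$ rounds, which \texttt{Accelerated Extragradient} attains \citep{kovalev2022}. \citet{lin2023} add client sampling and assume convexity only of the total objective. \citet{jiang2024} analyze a related accelerated method for convex clients. Like \citet{kovalev2022}, they use gradient-norm methods for the local subproblems.

The closest work is \citet{bylinkin2026}, to whom the two-constant problem and the nested method are due. We know of no other proof of their theorem.

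\section{Our Contribution}
\begin{itemize}
\item We give a short, self-contained proof of Theorem~4 of \citet{bylinkin2026} (Theorem~\ref{th:main}). It rests on a convergence lemma whose conclusion, a bound on the final gradient by the initial distance, has the same form as the accuracy it requires of its own subproblems. The lemma can therefore be applied to those subproblems.
\item The same proof removes the assumption that $g$ is convex. It also shows that the factor hidden in $\tilde{\mathcal{O}}$ is at most of order $\log(2\delta_g/\delta_f)$.
\item As a separate addition, we remove that factor by changing the inner solver (Theorem~\ref{th:nolog}).
\end{itemize}

\section{Setting}
\subsection{Notation}
One round over $M_f$ gives the server $\nabla f$ at one point, and one round over $M_g$ gives it $\nabla g$. As in \citet{bylinkin2026}, the two kinds of rounds are counted separately and the server's computations with $f_1,g_1$ are free. The norm is Euclidean. A function is \emph{$\delta$-smooth} if its gradient is $\delta$-Lipschitz. An \emph{$\varepsilon$-solution} is a point $x$ with $h(x)-\min h\le\varepsilon$.

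A differentiable $F$ is \emph{$\lambda$-strongly convex} if $F(u)\ge F(x)+\langle\nabla F(x),u-x\rangle+\frac\lambda2\|u-x\|^2$ for all $u,x$. Its minimizer $x_*$ then satisfies
\begin{equation}\label{eq:sc}
\frac\lambda2\|x-x_*\|^2\le F(x)-F(x_*),\qquad \lambda\|x-x_*\|\le\|\nabla F(x)\|.
\end{equation}

\subsection{Assumptions}
\begin{assumption}\label{as:sc}
The objective $h$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:sim}
The pair $f_1,f$ is $\delta_f$-related and the pair $g_1,g$ is $\delta_g$-related, where $\mu<\delta_f<\delta_g$.
\end{assumption}
We use relatedness only through its consequence that $f-f_1$ is $\delta_f$-smooth and $g-g_1$ is $\delta_g$-smooth. None of $f,g,f_1,g_1$ needs to be convex or to have a Lipschitz gradient.

\section{Complexity Separation via One Lemma}\label{sec:main}
We first describe a single loop. Let $F$ be $\lambda$-strongly convex and let $p$ be $\delta$-smooth. Here $p$ is the part of $F$ that we wish to query rarely. Linearizing it at a point $y$ gives the subproblem
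\begin{equation}\label{eq:model}
A_y(x)=F(x)-p(x)+\langle\nabla p(y),x\rangle+\frac{3\delta}{2}\|x-y\|^2 .
\end{equation}
Both $F$ and $\frac\delta2\|\cdot-y\|^2-p$ are convex, the latter because its gradient is monotone. Hence
\begin{equation}\label{eq:modelsc}
A_y\text{ is $2\delta$-strongly convex, whether or not $F-p$ is convex.}
\end{equation}

\begin{definition}[Step]\label{def:step}
A point $x^+$ is a step from $y$ for $(F,p,\delta)$ if
\begin{equation}\label{eq:step}
\|\nabla A_y(x^+)\|\le\delta\,\|y-\argmin A_y\|.
\end{equation}
\end{definition}

Algorithm~\ref{alg:aeg} is the method of \citet{kovalev2022}, written in these terms.

\begin{algorithm}[ht]
\caption{\texttt{AEG}$(F,p,\lambda,\delta,x_0,N)$}\label{alg:aeg}
\begin{algorithmic}[1]
\State $\tau=\sqrt{\lambda/(3\delta)}$, \quad $z_0=x_0$
\For{$k=0,\dots,N-1$}
\State $y_k=\tau z_k+(1-\tau)x_k$
\State $x_{k+1}=$ any step from $y_k$ for $(F,p,\delta)$
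\State $z_{k+1}=\frac1{1+\tau}\left(z_k-\frac{1}{3\delta\tau}\nabla F(x_{k+1})+\tau x_{k+1}\right)$
\EndFor
\State \textbf{Output:} $x_N$
\end{algorithmic}
\end{algorithm}

The \emph{nested method} for problem \eqref{eq:problem} uses it twice.
\begin{itemize}
\item The outer loop is \texttt{AEG}$(h,f-f_1,\mu,\delta_f,x_0,K)$. Its $k$-th subproblem is
\[
A^k(x)=f_1(x)+g(x)+\langle\nabla(f-f_1)(y_k),x\rangle+\frac{3\delta_f}{2}\|x-y_k\|^2 .
\]
\item The inner loop computes $x_{k+1}=\texttt{AEG}(A^k,g-g_1,2\delta_f,\delta_g,y_k,T)$. Each of its subproblems is $h_1$ plus a known quadratic, so the server solves it to accuracy \eqref{eq:step} on its own.
\end{itemize}
These are Algorithms~4 and~5 of \citet{bylinkin2026}. Their $\overline x_k,\underline x_k,x_k$ are our $x_k,y_k,z_k$, and in each loop we set their parameters to $\theta=1/(3\delta)$, $\alpha=\lambda$ and $\eta=\tau/(\lambda(1+\tau))$. This tuning and the tolerance in \eqref{eq:step} differ from theirs only by absolute constants.

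\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:sc}--\ref{as:sim}, the nested method with $K,T$ given by \eqref{eq:KT} finds an $\varepsilon$-solution of \eqref{eq:problem} using
\[
\mathcal{O}\left(\sqrt{\frac{\delta_f}{\mu}}\log\frac1\varepsilon\right)\text{ rounds over }M_f,\qquad
\mathcal{O}\left(\sqrt{\frac{\delta_g}{\mu}}\log\frac{2\delta_g}{\delta_f}\log\frac1\varepsilon\right)\text{ rounds over }M_g .
\]
\end{theorem}
Appendices~\ref{ap:lemmas} and~\ref{ap:main} contain the whole proof.

\subsection{Discussion}
Two observations shorten the argument. The first is \eqref{eq:modelsc}: the subproblem is again strongly convex, which is the only hypothesis we place on $F$. The original proof relies instead on convexity of $f_1+g$. That property needs more than convexity of $g$, as the example $f=0$, $f_1=-\frac{\delta_f}2\|x\|^2$, $g=\frac\mu2\|x\|^2$ shows.

The second is that every step satisfies $\|\nabla F(x^+)\|\le6\delta\|y-x_*\|$, however large the curvature of $F$ is. At the last iteration, this converts distance into gradient norm, so no second potential is needed. At the first iteration, it removes the initial function gap from the estimate. This matters because the assumptions do not bound the gap $A^k(y_k)-\min A^k$ by the distance that appears in \eqref{eq:step}. With both ends in the right form, linking the loops is a substitution.

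\section{Complexity Separation via Recursive Regularization}\label{sec:rr}
This section is not needed for Theorem~\ref{th:main}. The extra logarithm there pays for conversions between distance, function gap and gradient norm in the inner loop. These conversions cost only a constant once $\lambda$ is comparable to $\delta$. Following \citet{lan2023}, Algorithm~\ref{alg:rr} reaches that regime by increasing $\lambda$ geometrically.

\begin{algorithm}[ht]
\caption{\texttt{RR}$(F,p,\lambda,\delta,x_0)$}\label{alg:rr}
\begin{algorithmic}[1]
\State \textbf{if} $\lambda\ge12\delta$ \textbf{then return} any step from $x_0$ for $(F,p,\delta)$
\State $n=\lfloor13\sqrt{12\delta/\lambda}\rfloor$, \quad $z_0=x_0$
\For{$k=0,\dots,n-1$}
\State $\tau_k=2/(k+2)$, \quad $y_k=\tau_kz_k+(1-\tau_k)x_k$
\State $x_{k+1}=$ any step from $y_k$ for $(F,p,\delta)$
\State $z_{k+1}=z_k-\frac1{3\delta\tau_k}\nabla F(x_{k+1})$
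\EndFor
\State \textbf{return} \texttt{RR}$\left(F+\frac{3\lambda}2\|\cdot-x_n\|^2,\,p,\,4\lambda,\,\delta,\,x_n\right)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:nolog}
Replace the inner loop of the nested method by $x_{k+1}=\textup{\texttt{RR}}(A^k,g-g_1,2\delta_f,\delta_g,y_k)$. Under Assumptions~\ref{as:sc}--\ref{as:sim}, the resulting method finds an $\varepsilon$-solution of \eqref{eq:problem} using
\[
\mathcal{O}\left(\sqrt{\frac{\delta_f}{\mu}}\log\frac1\varepsilon\right)\text{ rounds over }M_f,\qquad
\mathcal{O}\left(\sqrt{\frac{\delta_g}{\mu}}\log\frac1\varepsilon\right)\text{ rounds over }M_g .
\]
\end{theorem}
We prove this in Appendix~\ref{ap:nolog}.

\subsection{Discussion}
Each group now has the rate that is optimal for a single similarity constant. Theorems~1--3 of \citet{bylinkin2026} treat non-convex $g$ with randomized methods, which we do not analyze. Their bounds contain either a variance term or a power of $\delta_g/\delta_f$. Theorem~\ref{th:nolog} has neither and needs no additional assumption. In particular, the dependence on $\delta_g/\delta_f$ that their Section~6.1 describes as unavoidable is not inherent in the problem.

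\appendix

\section{Auxiliary Lemmas}\label{ap:lemmas}
In all lemmas, $F$ is $\lambda$-strongly convex with minimizer $x_*$, and $p$ is $\delta$-smooth. Definition~\ref{def:step} and both algorithms commute with translations and ignore additive constants. We may therefore \emph{normalize} $F$ so that $x_*=0$ and $F(0)=0$.

\begin{lemma}[One step]\label{lem:step}
Let $F$ be normalized and let $x^+$ be a step from $y$. Put $v=\nabla F(x^+)$, and let $\ell(u)=F(x^+)+\langle v,u-x^+\rangle$ be the tangent to $F$ at $x^+$. Then
\begin{equation}\label{eq:grad}
\|v\|\le6\delta\|y\|.
\end{equation}
If moreover $y=\tau z+(1-\tau)x$ with $\tau\in(0,1]$, then
\begin{equation}\label{eq:descent}
F(x^+)+\frac{\tau\lambda}2\|x^+\|^2+\frac{3\delta\tau^2}2\Big\|z-\frac v{3\delta\tau}\Big\|^2\le(1-\tau)\ell(x)+\frac{3\delta\tau^2}2\|z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\|\nabla A_y(x^+)\|$. By \eqref{eq:modelsc} and \eqref{eq:sc}, the point $x^+$ lies within $r/(2\delta)$ of $\argmin A_y$. So \eqref{eq:step} gives $r\le\delta\|y-x^+\|+r/2$, that is, $r\le2\delta\|y-x^+\|$. Differentiating \eqref{eq:model}, we get
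\[
\|v-3\delta(y-x^+)\|=\|\nabla A_y(x^+)+\nabla p(x^+)-\nabla p(y)\|\le3\delta\|y-x^+\|.
\]
Squaring both sides yields
\begin{equation}\label{eq:angle}
\|v\|^2\le6\delta\langle v,y-x^+\rangle .
\end{equation}
Since $F$ is convex and minimal at $0$, we have $\langle v,x^+\rangle\ge0$. Thus $\|v\|^2\le6\delta\langle v,y\rangle$, which gives \eqref{eq:grad}.

Next, by \eqref{eq:angle} and because $\ell$ is affine,
\[
F(x^+)+\frac{\|v\|^2}{6\delta}\le\ell(y)=(1-\tau)\ell(x)+\tau\ell(0)+\tau\langle v,z\rangle .
\]
Strong convexity gives $\ell(0)\le-\frac\lambda2\|x^+\|^2$. Adding $\frac{3\delta\tau^2}2\|z\|^2-\tau\langle v,z\rangle$ to both sides completes the square and proves \eqref{eq:descent}.
\end{proof}

\begin{lemma}[Convergence]\label{lem:conv}
Run Algorithm~\ref{alg:aeg} with $\lambda\le3\delta$. Put $R=\|x_0-x_*\|$ and
\[
\Phi_k=F(x_k)-F(x_*)+\frac{(1+\tau)\lambda}2\|z_k-x_*\|^2 .
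\]
Then for $k\ge1$,
\[
\Phi_k\le2^{-\tau k}\min\{\Phi_0,\,6\delta R^2\},\qquad
\|\nabla F(x_{k+1})\|\le\frac{12\delta}\tau\,2^{-\tau k/2}R .
\]
\end{lemma}

\begin{proof}
Normalize $F$, and let $v$ and $\ell$ be the gradient and the tangent at $x_{k+1}$. Convexity of the squared norm gives $(1+\tau)\|z_{k+1}\|^2\le\|z_k-\frac v{3\delta\tau}\|^2+\tau\|x_{k+1}\|^2$. As $3\delta\tau^2=\lambda$, inequality \eqref{eq:descent} implies
\begin{equation}\label{eq:rec}
\Phi_{k+1}\le(1-\tau)\ell(x_k)+\frac\lambda2\|z_k\|^2 .
\end{equation}
Since $\ell(x_k)\le F(x_k)$, $F(x_k)\ge0$ and $0\le1-\tau\le\frac1{1+\tau}$, we obtain $\Phi_{k+1}\le\Phi_k/(1+\tau)$ for all $k\ge0$.

For $k=0$ we also have $y_0=z_0=x_0$, so \eqref{eq:grad} gives $\ell(x_0)=\ell(0)+\langle v,x_0\rangle\le6\delta R^2$. Then \eqref{eq:rec} yields
\[
\Phi_1\le6\delta R^2\Big(1-\tau+\frac{\tau^2}4\Big)\le\frac{6\delta R^2}{1+\tau}.
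\]
The first claim follows because $1+\tau\ge2^\tau$ on $[0,1]$.

Both $\|x_k\|^2$ and $\|z_k\|^2$ are at most $2\Phi_k/\lambda\le4R^2\,2^{-\tau k}/\tau^2$. The same bound holds for $\|y_k\|^2$, since $y_k$ is a convex combination of $x_k$ and $z_k$. Now \eqref{eq:grad} gives the second claim.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
\begin{restated}[Theorem~\ref{th:main} with constants]
Let $x_*$ minimize $h$, let $\Delta=\min\{3(h(x_0)-h(x_*)),\,6\delta_f\|x_0-x_*\|^2\}$, and let $0<\varepsilon<\Delta$. With $\tau_f=\sqrt{\mu/(3\delta_f)}$ and $\tau_g=\sqrt{2\delta_f/(3\delta_g)}$, choose
\begin{equation}\label{eq:KT}
K=\left\lceil\frac1{\tau_f}\log_2\frac\Delta\varepsilon\right\rceil,\qquad
T=1+\left\lceil\frac6{\tau_g}\log_2\frac2{\tau_g}\right\rceil .
\end{equation}
Then the nested method uses at most $2K$ rounds over $M_f$ and $2TK$ rounds over $M_g$, and
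\begin{equation}\label{eq:final}
h(x_K)-h(x_*)+\frac\mu2\|z_K-x_*\|^2\le\varepsilon .
\end{equation}
\end{restated}
The bound \eqref{eq:final} also covers $z_K$, which is the point returned in \citet{bylinkin2026}.

\begin{proof}
By \eqref{eq:modelsc}, $A^k$ is $2\delta_f$-strongly convex, and $2\delta_f\le3\delta_g$. So Lemma~\ref{lem:conv} applies to the inner loop, which starts at $y_k$. The choice of $T$ gives $2^{-\tau_g(T-1)/2}\le(\tau_g/2)^3$. Hence the output of the inner loop satisfies
\[
\|\nabla A^k(x_{k+1})\|\le\frac{12\delta_g}{\tau_g}\Big(\frac{\tau_g}2\Big)^3\|y_k-\argmin A^k\|=\delta_f\|y_k-\argmin A^k\| .
\]
This says that $x_{k+1}$ is a step from $y_k$ for $(h,f-f_1,\delta_f)$. So Lemma~\ref{lem:conv} applies to the outer loop too. There $\Phi_0\le3(h(x_0)-h(x_*))$ by \eqref{eq:sc}, and we get $\Phi_K\le2^{-\tau_fK}\Delta\le\varepsilon$. This implies \eqref{eq:final}.

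An outer iteration queries $\nabla f$ only at $y_k$ and $x_{k+1}$. It queries $\nabla g$ at the start and the end of each of the $T$ inner steps, and the last of these points is $x_{k+1}$. The totals are $2K$ and $2TK$. Substituting \eqref{eq:KT} gives the bounds of Theorem~\ref{th:main}.
\end{proof}

\section{Proof of Theorem~\ref{th:nolog}}\label{ap:nolog}
\begin{lemma}\label{lem:rr}
Algorithm~\ref{alg:rr} makes at most $1+26\sqrt{12\delta/\lambda}$ steps and returns a point $x$ with $\|\nabla F(x)\|\le\frac\lambda2\|x_0-x_*\|$.
\end{lemma}

\begin{proof}
Normalize $F$ and put $R=\|x_0\|$ and $s=\sqrt{12\delta/\lambda}$. We use induction on the depth of the recursion. If $\lambda\ge12\delta$, the claim follows from \eqref{eq:grad}.

Otherwise, apply \eqref{eq:descent} with $\tau=2/(k+2)$. Drop the second term on the left, use $\ell\le F$, and multiply by $(k+2)^2$:
\[
(k+2)^2F(x_{k+1})+6\delta\|z_{k+1}\|^2\le k(k+2)F(x_k)+6\delta\|z_k\|^2 .
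\]
The coefficient $k(k+2)$ is at most $(k+1)^2$ and vanishes at $k=0$. Chaining these inequalities gives $(n+1)^2F(x_n)\le6\delta R^2$. By \eqref{eq:sc},
\[
\rho:=\|x_n\|\le\frac{sR}{n+1}\le\frac R{13}.
\]
The function $G=F+\frac{3\lambda}2\|\cdot-x_n\|^2$ is $4\lambda$-strongly convex. Let $u$ be its minimizer. From $G(u)\le G(0)$ and $F(u)\ge0$ we get $\|u-x_n\|\le\rho$. By induction, the returned point satisfies $\|\nabla G(x)\|\le2\lambda\rho$, and then $\|x-u\|\le\rho/2$ by \eqref{eq:sc}. Therefore
\[
\|\nabla F(x)\|\le\|\nabla G(x)\|+3\lambda\|x-x_n\|\le2\lambda\rho+\frac92\lambda\rho\le\frac\lambda2R .
\]
The number of steps is at most $13s+(1+26\cdot s/2)=1+26s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nolog}]
Apply Lemma~\ref{lem:rr} with $F=A^k$, $p=g-g_1$, $\lambda=2\delta_f$, $\delta=\delta_g$ and starting point $y_k$. Its conclusion says that $x_{k+1}$ is a step from $y_k$ for $(h,f-f_1,\delta_f)$. As in Appendix~\ref{ap:main}, Lemma~\ref{lem:conv} then gives \eqref{eq:final} with the same $K$, at a cost of $2K$ rounds over $M_f$.

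Each outer iteration makes at most $1+26\sqrt{6\delta_g/\delta_f}\le65\sqrt{\delta_g/\delta_f}$ inner steps. Their subproblems are still $h_1$ plus known quadratics, so $\nabla g$ is needed only at the start and the end of each step. The total over $M_g$ is at most $130K\sqrt{\delta_g/\delta_f}=\mathcal{O}(\sqrt{\delta_g/\mu}\log(1/\varepsilon))$ rounds.
\end{proof}

\end{document}
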